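\documentclass[reprint,amsmath,amssymb,aps,prx]{revtex4-2}
\usepackage{amsthm,dsfont,physics}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathds{1}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{The price of drift in single-copy quantum tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The time average of a drifting or adaptive quantum source can be reconstructed in trace norm at essentially the same cost as an independent and identically distributed (i.i.d.) state. We determine how far this robustness extends when every system is measured on arrival, with settings that may depend on earlier outcomes. For tomography in dimension $d$ with expected infidelity $\epsilon\le1/32$, we prove that adaptive sources require $\Theta(d^3\epsilon^{-1}\log(1/\epsilon))$ samples, whereas $\mathcal O(d^3/\epsilon)$ suffice for i.i.d.\ sources. We then treat arbitrary norms, convex sets of states or channels, and sets of available measurements. Every single-copy i.i.d.\ protocol with $n$ samples can be converted into one for adaptive sources with $\mathcal O(n^2\log d)$ samples, at fixed confidence and with a constant-factor loss in accuracy. This is optimal up to a factor $\log^2 n$: we construct families of observables that need $\Omega(n^2\log d/\log^2n)$ samples, and $\Omega(n^2/\log^2n)$ even if the drift is fixed in advance. Dropping the i.i.d.\ assumption can thus square the single-copy cost of estimating linear properties, and up to logarithms it can do no worse. Our bounds concern sample complexity only.
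\end{abstract}

\maketitle

\section{Introduction}

Most guarantees in quantum state tomography assume that a source emits independent and identically distributed (i.i.d.) copies of one state. Real sources drift, and they may respond to earlier measurements through feedback or memory. Zambrano~\cite{zambrano} proposed to describe such an experiment by the time average $\bar\rho_N=\frac1N\sum_t\rho_t$ of the states actually prepared. He showed that projected least squares reconstructs a rank-$r$ average to trace-norm accuracy $\epsilon$ from $\tilde{\mathcal O}(dr^2/\epsilon^2)$ samples, as in the i.i.d.\ case. A companion work treats classical shadows~\cite{zambranoshadows}. These results suggest that the i.i.d.\ assumption can be dropped for free.

The analysis of Ref.~\cite{zambrano}, however, uses the same randomized measurement in every round, and for many tasks this is far from optimal. The standard example is tomography with infidelity $\epsilon$. Fixed measurements need about $1/\epsilon^2$ samples~\cite{haah}, while measurements adapted to a preliminary estimate need about $1/\epsilon$~\cite{mahler,chlls,fo}. Such protocols rely on the source in a stronger way, since they assume that what was learned from earlier systems still applies to later ones. Can their advantage survive drift, and at what cost?

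A qubit shows that some cost is unavoidable. One source draws a random pure state and emits it in every round. A second source watches the experiment and emits, in round $t$, the Bayesian mean estimate of that pure state given the data so far. The two sources produce identically distributed data, whatever is measured. Yet the first average is pure, while the second has a smallest eigenvalue at least of order $\frac1N\sum_t1/t\simeq(\log N)/N$. No estimate has infidelity $\mathcal O(1/N)$ with both.

Our first result shows that this logarithm is the exact price, in every dimension. With single-copy measurements, reaching a small expected infidelity $\epsilon$ on every adaptive source takes $\Theta(d^3\epsilon^{-1}\log(1/\epsilon))$ samples. For averages of rank $r$, $\mathcal O(dr^2\epsilon^{-1}\log(1/\epsilon))$ samples suffice. This improves quadratically, in $1/\epsilon$, on the infidelity guarantee implied by Ref.~\cite{zambrano}, and it implies the trace-norm rate of that work up to logarithms.

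Our second result determines the worst-case price over all estimation tasks defined by a norm. Suppose that some single-copy protocol, possibly adaptive and possibly restricted by the hardware, solves such a task on a convex set of states with $n$ i.i.d.\ samples. Then $\mathcal O(n^2\log d)$ samples solve it for adaptive sources, with the same measurements and a constant-factor loss in accuracy. Conversely, there are families of observables for which this many samples are necessary, up to a factor $\log^2n$, even if all single-copy measurements are allowed. The nearly quadratic gap persists for sources without any feedback.

Both upper bounds come from one protocol. It forecasts the next state, performs the measurement that would be appropriate if the forecast were correct, and outputs the average forecast. It combines defensive forecasting~\cite{sandroni,vovk} with the Hellinger tests of Le Cam and Birg\'e~\cite{birge}. The closest classical results are those of Foster \emph{et al.}~\cite{foster}, who relate stochastic and adversarial regret for convex model classes, and of Okoroafor \emph{et al.}~\cite{okoroafor}, who estimate the distribution function of an adversarial sequence from threshold queries.

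Section~\ref{sec:state} presents the model, the protocol and the results for states. Section~\ref{sec:channel} treats channels, and Section~\ref{sec:conclusions} concludes. The proofs are in the appendices.

\section{Adaptive quantum state tomography under drift}\label{sec:state}

\subsection{Physical model}

We use the source model of Ref.~\cite{zambrano}. In round $t=1,\dots,N$, the source prepares $\rho_t\in\mathcal D(\mathbb C^d)$. This state is determined by the history $\mathcal F_{t-1}$, which contains all earlier settings and outcomes and any hidden variables of the source. If the source has a quantum memory, $\rho_t$ is the state of the emitted system conditioned on that history. The target is
\begin{align}
\bar\rho_N=\frac1N\sum_{t=1}^N\rho_t .
\end{align}
We call a general source of this kind \emph{adaptive}. A \emph{fixed trajectory} is a deterministic sequence of independently prepared states, and an \emph{i.i.d.\ source} is a constant trajectory.

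The experimenter measures each system on arrival and keeps only a classical record $Z_t$ of the settings and outcomes. The POVM of round $t$ is drawn from a distribution that may depend on $Z_{t-1}$. The source may know this distribution, but it prepares $\rho_t$ before the draw. We call this a \emph{single-copy protocol}. All POVMs and random choices have finitely many values.

The fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$, and $\Sigma_r(\rho)$ is the sum of the $d-r$ smallest eigenvalues of $\rho$. Logarithms are natural unless a base is shown.

\subsection{What the data cannot distinguish}

The qubit example is an instance of a general obstruction.

\begin{lemma}\label{lem:predictive}
Let a random parameter $\theta$ select a fixed trajectory $\rho_1,\dots,\rho_N$, and let $\pi_t=\E[\rho_t\mid Z_{t-1}]$. There is an adaptive source that prepares $\pi_t$ in round $t$. Under any single-copy protocol, the two sources produce the same distribution of records.
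\end{lemma}

Indeed, Bayes' rule gives $\pi_t$ as a function of the POVM elements observed so far. By linearity of Born's rule, both sources produce the next element $E$ with probability $\tr(E\pi_t)$, given the record and the setting. The lemma follows by induction on $t$.

An estimate that is accurate for both sources is close to $\bar\rho_N$ and also to $\bar\pi_N=\frac1N\sum_t\pi_t$, which is a function of the record. These two averages must therefore be close to each other. Understanding a trajectory in hindsight is not enough: the predictions made along the way must have been right on average.

\subsection{Estimation protocol}\label{sec:protocol}

This observation suggests building the estimate from forecasts. Let $\mathcal K$ be a compact convex set of states that contains every $\rho_t$. To each $\sigma\in\mathcal K$, assign a measurement $\mathsf M_\sigma$. It may involve a random setting, which is then part of the outcome. Write $\mathsf M_\sigma(\rho)$ for its outcome distribution on $\rho$, and define
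\begin{align}
H^2(p,p')&=\sum_y\Big(\sqrt{p(y)}-\sqrt{p'(y)}\Big)^2,\\
H_\sigma(\rho,\rho')&=H\big(\mathsf M_\sigma(\rho),\mathsf M_\sigma(\rho')\big).
\end{align}
The errors to be controlled are real functions $\ell_1,\dots,\ell_M$ on $\mathcal K\times\mathcal K$. Each must be affine in its first argument and satisfy
\begin{align}
\ell_i(\rho,\sigma)\le H_\sigma^2(\rho,\sigma)\qquad\text{for all }\rho,\sigma\in\mathcal K.\label{eq:domination}
\end{align}
In words, every relevant error of a forecast is visible in the measurement assigned to that forecast.

Put $\zeta=(\log2)/N$. For each $i$ and $\sigma$, choose a real score $u_{i,\sigma}$ on the outcomes of $\mathsf M_\sigma$ such that, for all $\rho\in\mathcal K$,
\begin{align}
\E_{\mathsf M_\sigma(\sigma)}e^{u_{i,\sigma}}=1,\qquad
\E_{\mathsf M_\sigma(\rho)}e^{-u_{i,\sigma}}\le e^{\zeta-\ell_i(\rho,\sigma)}.\label{eq:scores}
\end{align}
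The protocol has three steps.

\begin{enumerate}
\item \textit{Forecast.} Before round $t$, form normalized weights $w_i\propto\exp\sum_{s<t}u_{i,\sigma_s}(Y_s)$. Draw $\sigma_t$ from a finitely supported distribution $\nu$ on $\mathcal K$ such that, for all $\rho\in\mathcal K$,
\begin{align}
\E_{\sigma\sim\nu}\sum_iw_i\,\E_{\mathsf M_\sigma(\rho)}e^{u_{i,\sigma}}\le e^\zeta.\label{eq:forecast}
\end{align}
\item \textit{Data collection.} Perform $\mathsf M_{\sigma_t}$ and record the outcome $Y_t$.
\item \textit{Averaging.} After round $N$, output $\bar\sigma_N=\frac1N\sum_t\sigma_t$.
\end{enumerate}

Appendix~\ref{app:forecast} shows that the scores and the distribution $\nu$ exist. The output lies in $\mathcal K$, so no projection is needed.

\subsection{Non-asymptotic guarantees}

Individual forecasts may be poor, since the source can change at will. Their accumulated errors are nevertheless small.

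\begin{proposition}\label{prop:forecast}
Assume Eq.~\eqref{eq:domination}. For every adaptive source with states in $\mathcal K$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{align}
\max_{i}\sum_{t=1}^N\ell_i(\rho_t,\sigma_t)\le2\log\frac{2M}{\delta}.
\end{align}
\end{proposition}

To control the infidelity, we use the observables
\begin{align}
\mathcal A_r=\{B-\id:\ 0\preceq B\preceq2\id,\ \operatorname{rank}B\le r\}.
\end{align}
The next lemma concerns a single round.

\begin{lemma}\label{lem:oneround}
For every state $\sigma$ and $1\le r\le d$, there is a measurement $\mathsf M_\sigma$ such that, for all $A\in\mathcal A_r$ and all states $\rho,\rho'$,
\begin{multline}
\tr[A(\rho-\rho')]\le62\sqrt r\,H_\sigma(\rho,\rho')\\
\times\sqrt{\tr(\sigma A^2)+H_\sigma^2(\rho,\sigma)+H_\sigma^2(\rho',\sigma)}.\label{eq:oneround}
\end{multline}
\end{lemma}

Combining the two statements gives the following guarantee (Appendix~\ref{app:fidelity}).

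\begin{theorem}\label{thm:fidelity}
Fix $1\le r\le d$ and $\epsilon,\delta\in(0,1)$. There is a single-copy protocol whose output satisfies, for every adaptive source and with probability at least $1-\delta$,
\begin{align}
1-F(\bar\rho_N,\bar\sigma_N)\le\epsilon+3\Sigma_r(\bar\rho_N),
\end{align}
provided that
\begin{align}
N\ge\frac{Cr}{\epsilon}\left[dr\log\frac2\epsilon+\log\frac1\delta\right],
\end{align}
where $C$ is an absolute constant.
\end{theorem}

The factor $\log(2/\epsilon)$ enters through a covering argument. For $r=d$, no protocol avoids it (Appendix~\ref{app:sharp}).

\begin{theorem}\label{thm:sharp}
Let $d\ge2$ and $0<\epsilon\le1/32$. The following hold for single-copy protocols, with absolute implied constants.
\begin{enumerate}
\item[(a)] The least $N$ for which expected infidelity at most $\epsilon$ can be guaranteed on every adaptive source is
\begin{align}
\Theta\!\left(\frac{d^3}{\epsilon}\log\frac1\epsilon\right).
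\end{align}
\item[(b)] On i.i.d.\ sources, $\mathcal O(d^3/\epsilon)$ samples suffice.
\item[(c)] For $d=2$ and $N\ge3$, every protocol has expected infidelity $\Omega\big(N^{-1}\sqrt{\log N/\log\log N}\big)$ on some fixed trajectory.
\end{enumerate}
\end{theorem}

The rate in part (b) is known up to logarithmic factors~\cite{chlls,fo}. We prove it without them only to make the comparison with part (a) exact. Part (c) shows that the $1/N$ scaling is lost even when the source never reacts to the experiment.

\subsection{Converting an arbitrary i.i.d.\ protocol}

We now let the error be measured by any seminorm $\|\cdot\|_*$ on Hermitian matrices. This includes the trace and operator norms, and the simultaneous estimation of any family $\mathcal S$ of observables, for which
\begin{align}
\|X\|_{\mathcal S}=\max_{O\in\mathcal S}|\tr(OX)|.
\end{align}

An i.i.d.\ protocol already tells us what to measure when the forecast is $\sigma$. We simulate it classically on copies of $\sigma$, select one of its rounds at random, and perform the measurement it chose in that round. This assignment satisfies Eq.~\eqref{eq:domination} for suitable functions $\ell_i$ (Appendix~\ref{app:transfer}).

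\begin{theorem}\label{thm:transfer}
Let $\mathcal K\subseteq\mathcal D(\mathbb C^d)$ be compact and convex, and let $\epsilon>0$ and $\delta\in(0,1)$. Suppose that a single-copy protocol with $n\ge1$ i.i.d.\ samples estimates every $\rho\in\mathcal K$ to accuracy $\epsilon$ in $\|\cdot\|_*$, with probability at least $2/3$. Then there is a single-copy protocol, using only measurements of the original one, such that
\begin{align}
\|\bar\sigma_N-\bar\rho_N\|_*\le13\epsilon
\end{align}
with probability at least $1-\delta$ for every adaptive source with states in $\mathcal K$, provided that
\begin{align}
N\ge36\,n\left(2n\log d+\log\frac5\delta\right).\label{eq:transfer}
\end{align}
For the seminorm of a finite family $\mathcal S$, accuracy $5\epsilon$ is also reached with $N\ge36\,n\log(4|\mathcal S|/\delta)$.
\end{theorem}

The conversion respects any restriction on the individual measurements, such as locality, circuit depth or known detector noise.

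\subsection{The quadratic overhead is unavoidable}

\begin{theorem}\label{thm:separation}
For every $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ with the following property. Let $q\ge256$ be a power of two and let $s\ge C_\epsilon\log q$ be an integer. There is a finite family $\mathcal S$ of observables of norm one, in a dimension $2^s\le d\le4^s$, for which the following hold. Errors are measured in $\|\cdot\|_{\mathcal S}$, the required success probability is $2/3$, and all states and single-copy protocols are allowed.
\begin{enumerate}
\item[(a)] On i.i.d.\ sources, $n=\lceil C_\epsilon q\log q\rceil$ samples give accuracy $\epsilon$.
\item[(b)] On fixed trajectories, accuracy $1/20$ requires $N>q^2/200$.
\item[(c)] On adaptive sources, accuracy $1/20$ requires $N>q^2s/100$.
\end{enumerate}
\end{theorem}

For fixed $\epsilon$, the lower bounds are $\Omega(n^2/\log^2n)$ and $\Omega(n^2\log d/\log^2n)$. Taking $\epsilon=1/260$ shows that Eq.~\eqref{eq:transfer} is optimal in both $n$ and $d$, up to a factor $\log^2n$.

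The construction is given in Appendix~\ref{app:separation}. The source runs through many phases. In each phase it encodes a signal in a secret Pauli observable, which takes about $q$ samples to find, and it also emits a fingerprint of all \emph{earlier} secrets. Given i.i.d.\ copies of the average, we can first read the secrets from the fingerprints and then measure the right observables. Under drift, each secret becomes readable only after the systems that needed it have been measured.

\section{Adaptive quantum process tomography under drift}\label{sec:channel}

Suppose that a device applies a channel $\mathcal E_t$ on $\mathbb C^d$ in round $t$, determined by $\mathcal F_{t-1}$. In each round, the experimenter prepares an input, possibly entangled with an ancilla, uses the device once, and measures the output together with the ancilla. The target is $\bar{\mathcal E}_N=\frac1N\sum_t\mathcal E_t$.

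The outcome probabilities have the form $\tr(E_yJ)$, where $J$ is the normalized Choi matrix and $E_y\succeq0$. The proofs of Proposition~\ref{prop:forecast} and Theorem~\ref{thm:transfer} use only two properties of these probabilities. They must be affine in the unknown object, and they must be dominated by a multiple of a fixed distribution. Here $J\preceq\id$, so they are at most $d^2$ times those of the completely depolarizing channel.

\begin{corollary}
Theorem~\ref{thm:transfer} holds for compact convex sets of channels on $\mathbb C^d$, for any seminorm (including the diamond norm), and for any set of such single-use experiments, with $\log d$ replaced by $2\log d$.
\end{corollary}

\section{Conclusions}\label{sec:conclusions}

Adaptive measurements remain useful when the source is adaptive too, but the i.i.d.\ assumption has a price. For single-copy tomography in expected infidelity, the price is one logarithm of the accuracy. For general norms on convex sets, the worst case is a passage from $n$ to $n^2\log d$ samples, up to $\log^2n$. The absence of such a price in trace norm~\cite{zambrano} is therefore a property of that task.

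Fawzi \emph{et al.}~\cite{fawzi} give general conversions for a different problem, in which the systems are randomly permuted and the target is an unmeasured system. At fixed confidence, they use $\tilde{\mathcal O}(n^2\log d/\epsilon^2)$ samples for non-adaptive single-copy protocols, and $\mathcal O(n^3d^2\log d/\epsilon^2)$ for general ones. Theorem~\ref{thm:transfer} covers adaptive single-copy protocols with logarithmic dependence on $d$ and without reordering. Our lower bounds rely on the order of the systems and do not apply to their setting.

Several questions remain open. Our protocol is defined through minimax problems, and we do not claim that it is computationally efficient. We have not determined the exact infidelity rate for fixed trajectories, or how much of the logarithm is needed when $r\ll d$. The factor $\log^2n$ between Theorems~\ref{thm:transfer} and~\ref{thm:separation} also remains.

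\appendix

\section{Statistical tools}\label{app:tools}

We use the minimax theorem in the following form~\cite{sion}. Let $K$ and $U$ be convex subsets of finite-dimensional spaces, with $K$ compact. If $f$ is continuous, concave on $K$ and convex on $U$, then $\max_K\inf_Uf=\inf_U\max_Kf$.

For distributions $p,p'$ on a finite set, real functions $f,u$, and $0\le g\le1$,
\begin{gather}
|\E_pf-\E_{p'}f|\le H(p,p')\sqrt{2\E_pf^2+2\E_{p'}f^2},\label{eq:H1}\\
\E_pg\le2\E_{p'}g+2H^2(p,p'),\label{eq:H2}\\
\inf_u\big(\E_pe^{-u}+\E_{p'}e^u\big)=2-H^2(p,p').\label{eq:H3}
\end{gather}
These follow from Cauchy--Schwarz, from $p\le2p'+2(\sqrt p-\sqrt{p'})^2$, and from pointwise minimization, respectively. For the relative entropy we use the chain rule, the bound $\KL(p\|p')\le\sum(p-p')^2/p'$, and Pinsker's inequality $\mathrm{TV}\le\sqrt{\KL/2}$.

Both $\sqrt{1-F}$ and the Bures distance $D=(2-2\sqrt F)^{1/2}$ are metrics, and $1-F\le D^2$. Bures balls are convex, and $D$ is the least Euclidean distance between purifications in $\mathbb C^{d^2}$, one of which may be fixed~\cite{watrous}. The outcome distributions of any measurement satisfy $H\le D$. For positive operators $\alpha,\beta$, some orthonormal basis satisfies $\|\sqrt\alpha\sqrt\beta\|_1=\sum_k\sqrt{\alpha_{kk}\beta_{kk}}$~\cite{fuchs}. We call it a Fuchs--Caves basis.

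Bonami's lemma states that a real polynomial $f$ of degree at most two in independent uniform signs satisfies $\E f^4\le81(\E f^2)^2$~\cite{odonnell}. The Dvoretzky--Kiefer--Wolfowitz (DKW) inequality states that an empirical distribution function from $m$ i.i.d.\ samples has uniform error greater than $x$ with probability at most $2e^{-2mx^2}$~\cite{massart}.

\section{Proof of Proposition~\ref{prop:forecast}}\label{app:forecast}

\emph{Existence of the scores.} Fix $i$ and $\sigma$. The function
\begin{align}
f(\rho,u)=\E_{\mathsf M_\sigma(\rho)}e^{-u}+\E_{\mathsf M_\sigma(\sigma)}e^{u}-2+\ell_i(\rho,\sigma)
\end{align}
is affine in $\rho$ and convex in $u$. By Eqs.~\eqref{eq:domination} and~\eqref{eq:H3}, $\inf_uf(\rho,u)\le0$ for every $\rho$. The minimax theorem gives a single $u$ with $f(\rho,u)\le\zeta$ for all $\rho\in\mathcal K$. Since $\log x\le x-1$,
\begin{align}
\log\E_{\mathsf M_\sigma(\rho)}e^{-u}+\log\E_{\mathsf M_\sigma(\sigma)}e^{u}\le\zeta-\ell_i(\rho,\sigma).
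\end{align}
Adding a constant to $u$ does not change the left side. Choosing it so that the second term vanishes gives Eq.~\eqref{eq:scores}.

\emph{Existence of the forecast.} Given the weights, let
\begin{align}
\phi(\sigma,\rho)=\sum_iw_i\,\E_{\mathsf M_\sigma(\rho)}e^{u_{i,\sigma}}.
\end{align}
This is affine in $\rho$, and $\phi(\rho,\rho)=1$. The open sets $\{\rho:\phi(\sigma,\rho)<e^\zeta\}$, indexed by $\sigma$, therefore cover $\mathcal K$. Choose a finite subcover. The minimax theorem, applied to $\rho\in\mathcal K$ and to distributions on these finitely many $\sigma$, gives Eq.~\eqref{eq:forecast}.

\emph{Concentration.} Define
\begin{align}
W_t&=\sum_i\exp\sum_{s\le t}u_{i,\sigma_s}(Y_s),\\
W_t'&=\sum_i\exp\sum_{s\le t}\big[\ell_i(\rho_s,\sigma_s)-u_{i,\sigma_s}(Y_s)\big].
\end{align}
Given $\mathcal F_{t-1}$, the state $\rho_t$ is fixed and $\sigma_t$ has distribution $\nu$. Equation~\eqref{eq:forecast} thus gives $\E[W_t\mid\mathcal F_{t-1}]\le e^\zeta W_{t-1}$. Conditioning also on $\sigma_t$, Eq.~\eqref{eq:scores} gives the same inequality for $W'_t$. Hence $\E W_N$ and $\E W'_N$ are at most $Me^{\zeta N}=2M$. By Cauchy--Schwarz,
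\begin{align}
\E\exp\Big[\frac12\max_i\sum_t\ell_i(\rho_t,\sigma_t)\Big]\le\E\sqrt{W_NW'_N}\le2M.
\end{align}
Markov's inequality completes the proof. \qed

\section{Proofs of Lemma~\ref{lem:oneround} and Theorem~\ref{thm:fidelity}}\label{app:fidelity}

\subsection{The measurement and its variance}

Let $e_1,\dots,e_d$ be an eigenbasis of $\sigma$, ordered by decreasing eigenvalue. Matrix entries refer to this basis. Let $Q$ project onto $e_{r+1},\dots,e_d$, and write $\rho_Q=\tr(Q\rho)$. Let $z,z_{r+1},\dots,z_d$ be independent and uniform in $\{\pm1,\pm\mathrm i\}$, and put $g=\sum_{k>r}z_ke_k$. Expanding the moments gives $\E\ketbra g=Q$ and $\E|\braket{v}{g}|^4\le2\|Qv\|^4$. By the triangle inequality in $L^2$,
\begin{align}
\big(\E\bra g\rho\ket g^2\big)^{1/2}\le\sqrt2\,\rho_Q.\label{eq:fourth}
\end{align}

The measurement $\mathsf M_\sigma$ chooses uniformly among four POVMs. An element indexed by $z$ or $g$ is weighted by the probability of that value. For each POVM we define a function $f_x$ of the outcome whose mean is one part of $\tr(A\rho)=\sum_{k,l}A_{kl}\rho_{lk}$. If the listed elements sum to less than $\id$, we add one more outcome, on which $f_x=0$. Recall that $\|A\|\le1$.

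\emph{1. Diagonal entries.} Measure in the eigenbasis and set $f_1=A_{kk}$ on outcome $k$. Then
\begin{align}
\E_\rho f_1^2\le\sum_{i\le r}A_{ii}^2\rho_{ii}+\rho_Q.
\end{align}

\emph{2. Off-diagonal entries of the upper block.} As in Ref.~\cite{fo}, we measure pairs of eigenvectors. Use the elements $\frac1r\ketbra{e_i+ze_j}$ for $i<j\le r$, which sum to $\frac{r-1}r(\id-Q)$. Set $f_2=2r\operatorname{Re}(zA_{ij})$. Averaging over $z$ gives the mean $\sum_{i\ne j\le r}A_{ij}\rho_{ji}$ and
\begin{align}
\E_\rho f_2^2=2r\sum_{i\ne j\le r}|A_{ij}|^2\rho_{ii}.
\end{align}

\emph{3. Entries between the blocks.} Use the elements $\ketbra{e_i+g/\sqrt r}$ for $i\le r$, which sum to $\id$. Set $f_3=2\sqrt r\operatorname{Re}\bra{e_i}A\ket g$. Terms odd in $g$ average to zero, so the mean is $\sum_{i\le r<k}2\operatorname{Re}(A_{ik}\rho_{ki})$. By Cauchy--Schwarz and Eq.~\eqref{eq:fourth},
\begin{align}
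\E_\rho f_3^2\le\sum_{i\le r}\|QAe_i\|^2\,(2r\rho_{ii}+8\rho_Q).
\end{align}

\emph{4. Off-diagonal entries of the lower block.} Use the elements $\ketbra g$ and set $f_4=\sum_{k\ne l>r}\bar z_kA_{kl}z_l$. The mean is $\sum_{k\ne l>r}A_{kl}\rho_{lk}$. For uniform phases, $\E f_4^2=\sum_{k\ne l>r}|A_{kl}|^2\le\tr[(A+\id)^2]\le4r$. Each $z_k$ is a linear function of two independent signs, so Bonami's lemma applies. With Eq.~\eqref{eq:fourth}, it gives
\begin{align}
\E_\rho f_4^2=\E\big[f_4^2\bra g\rho\ket g\big]\le36\sqrt2\,r\rho_Q\le51r\rho_Q.
\end{align}

The four means add up to $\tr(A\rho)$. The four second moments add up to at most $60r\,U(\rho)$, where
\begin{align}
U(\rho)=\sum_{i\le r}(A^2)_{ii}\rho_{ii}+\rho_Q.
\end{align}
The squared Hellinger distances of the four POVMs add up to $4H_\sigma^2$. Applying Eq.~\eqref{eq:H1} to each and then using Cauchy--Schwarz,
\begin{align}
\tr[A(\rho-\rho')]\le H_\sigma(\rho,\rho')\sqrt{480r[U(\rho)+U(\rho')]}.\label{eq:Ubound}
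\end{align}

The operator $A^2$ dominates the projector onto $\ker(A+\id)$, which has rank at least $d-r$. Hence $\sigma_Q\le\tr(\sigma A^2)$ and $U(\sigma)\le2\tr(\sigma A^2)$. Moreover, $U$ is the mean of a $[0,1]$-valued function of the first POVM. Equation~\eqref{eq:H2} gives
\begin{align}
U(\rho)\le4\tr(\sigma A^2)+8H_\sigma^2(\rho,\sigma),
\end{align}
and likewise for $\rho'$. Substituting into Eq.~\eqref{eq:Ubound} proves Lemma~\ref{lem:oneround}, since $\sqrt{3840}<62$. \qed

\subsection{Proof of Theorem~\ref{thm:fidelity}}

Define
\begin{align}
\Lambda_A(\rho,\sigma)=\tr[A(\rho-\sigma)]-\tfrac12\tr(\sigma A^2).
\end{align}
Lemma~\ref{lem:oneround} with $\rho'=\sigma$, together with $xy\le(x^2+y^2)/2$, gives $\Lambda_A(\rho,\sigma)\le2000\,rH_\sigma^2(\rho,\sigma)$. Thus $\ell_A=\Lambda_A/(2000r)$ satisfies Eq.~\eqref{eq:domination}, with $\mathcal K$ the set of all states.

Every $A\in\mathcal A_r$ equals $2VV^\dagger-\id$ for a $d\times r$ contraction $V$. The contractions have an $\eta$-net in operator norm of size $M\le(3/\eta)^{2dr}$. Replacing $V$ by a net point changes $A$ by at most $4\eta$, and hence $\Lambda_A$ by at most $12\eta$. Take $\eta=\epsilon/48$ and apply Proposition~\ref{prop:forecast} to the net. Since $\Lambda_A$ is jointly linear, with probability at least $1-\delta$ every $A\in\mathcal A_r$ satisfies
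\begin{align}
\Lambda_A(\bar\rho_N,\bar\sigma_N)\le\frac\epsilon4+\frac{4000r}{N}\log\frac{2M}\delta\le\frac\epsilon2,\label{eq:Lambda}
\end{align}
provided that $C$ is large enough.

The rest of the proof is deterministic. Let $\Pi$ project onto $r$ leading eigenvectors of $\bar\rho_N$. Write $\Sigma=\Sigma_r(\bar\rho_N)$ and $\tau=\tr[\bar\sigma_N(\id-\Pi)]$. Choose a Fuchs--Caves basis $v_1,\dots,v_r$ of the range of $\Pi$ for $\Pi\bar\rho_N\Pi$ and $\Pi\bar\sigma_N\Pi$. Let $p_k$ and $p_k'$ be their diagonal entries, and put $h^2=\sum_k(\sqrt{p_k}-\sqrt{p'_k})^2$. Since $\Pi\bar\rho_N\Pi\preceq\bar\rho_N$, we have $\sqrt F\ge\sum_k\sqrt{p_kp'_k}$. Therefore
\begin{align}
1-F\le2-2\sqrt F\le h^2+\Sigma+\tau.\label{eq:Fh}
\end{align}

Set $a_k=\min\{1,p_k/p'_k-1\}$, with $a_k=1$ if $p'_k=0$. Then
\begin{align}
A=\sum_ka_k\ketbra{v_k}-(\id-\Pi)\in\mathcal A_r.
\end{align}
The quantity $a_k(p_k-p'_k)-\frac12p'_ka_k^2$ equals $(p_k-p'_k)^2/(2p'_k)$ if $p_k<2p'_k$, and is at least $(p_k-p'_k)/2$ otherwise. In both cases it is at least $\frac12(\sqrt{p_k}-\sqrt{p'_k})^2$. Hence
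\begin{align}
\Lambda_A(\bar\rho_N,\bar\sigma_N)\ge\tfrac12(h^2+\tau)-\Sigma.
\end{align}
With Eqs.~\eqref{eq:Lambda} and~\eqref{eq:Fh}, this gives $1-F\le\epsilon+3\Sigma$. \qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\subsection{Adaptive sources}

The upper bound is Theorem~\ref{thm:fidelity} with $r=d$, accuracy $\epsilon/2$ and $\delta=\epsilon/2$.

For the lower bound, we first bound the error of Bayesian prediction. This step is a van Trees argument with a Fisher information bound of Gill--Massar type~\cite{gillmassar}. Related i.i.d.\ lower bounds appear in Refs.~\cite{chlls,nayakzhou,keskin}. Summing prediction errors over time also gives the logarithmic regret bound for pure states in Ref.~\cite{lumbreras}.

Let $P$ be a Haar-random projector of rank $r=\lfloor d/2\rfloor$, and let the source emit $P/r$ in every round. Fix a protocol and a time $t$. Put $\hat P=\E[P\mid Z_t]$. Since $\E\tr\hat P^2=\E\tr(\hat PP)$,
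\begin{align}
\gamma_t:=\E\tr[\hat P(\id-P)]=\E\|\hat P-P\|_F^2.
\end{align}

Let $\{T_a\}$ be an orthonormal basis of Hermitian matrices. Let $\partial_a$ be the derivative along $P\mapsto e^{\mathrm ixT_a}Pe^{-\mathrm ixT_a}$. The identities $\sum_aT_a^2=d\id$ and $\sum_aT_aPT_a=r\id$ give $\sum_a\partial_a^2P=-2(dP-r\id)$. For a fixed record, set $v_a=\tr(\hat P\,\partial_aP)$. Then
\begin{align}
\sum_a\partial_av_a&=-2\big[d\tr(\hat PP)-r^2\big],\\
\sum_av_a^2&=\|[P,\hat P]\|_F^2\le\|\hat P-P\|_F^2.
\end{align}
Let $L$ be the likelihood of the record, a polynomial in $P$. Haar invariance gives $\int\partial_a(v_aL)\,dP=0$. Summing over $a$ and over records, and using Cauchy--Schwarz,
\begin{align}
2\big[r(d-r)-d\gamma_t\big]=\E\sum_av_a\,\partial_a\log L\le\sqrt{\gamma_t\,\mathcal I},\label{eq:vantrees}
\end{align}
where $\mathcal I=\E\sum_a(\partial_a\log L)^2$.

The derivative of the log-likelihood of each round has conditional mean zero, so $\mathcal I$ is a sum over rounds. For $E\succeq0$,
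\begin{align}
\|[P,E]\|_F^2&=2\|PE(\id-P)\|_F^2\nonumber\\
&\le2\tr(PE)\tr[(\id-P)E].
\end{align}
A round with POVM $\{E_y\}$ thus contributes
\begin{align}
\sum_y\frac{\|[P,E_y]\|_F^2}{r\tr(PE_y)}\le\frac{2(d-r)}r,
\end{align}
where outcomes of probability zero are omitted. Hence $\mathcal I\le2t(d-r)/r$. If $\gamma_t\le r(d-r)/(2d)$, the left side of Eq.~\eqref{eq:vantrees} is at least $r(d-r)$. It follows that
\begin{align}
\frac{\gamma_t}r\ge\min\left\{\frac{d-r}{2d},\frac{r^2(d-r)}{2t}\right\}\ge\frac14\,\frac{t_0}{t_0+t},
\end{align}
with $t_0=d^3/9$. Here we used $r\ge d/3$ and $d-r\ge d/2$.

Now apply Lemma~\ref{lem:predictive}, in which $\pi_{t+1}=\hat P/r$. Measuring $\{P,\id-P\}$ shows that $1-F(P/r,\bar\pi_N)\ge\tr[\bar\pi_N(\id-P)]$. Therefore
\begin{align}
\E[1-F(P/r,\bar\pi_N)]&\ge\frac1N\sum_{t=0}^{N-1}\frac{\gamma_t}r\nonumber\\
&\ge\frac{t_0}{4N}\log\Big(1+\frac N{t_0}\Big).
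\end{align}
Suppose that the protocol has expected infidelity at most $\epsilon$ on both sources. The triangle inequality for $\sqrt{1-F}$ bounds the left side by $4\epsilon$. With $x=N/t_0$, we obtain $\log(1+x)\le16\epsilon x$. For $\epsilon\le1/32$, this forces $x\ge1$, and hence $x\ge(\log2)/(16\epsilon)$. Substituting back gives $x=\Omega(\epsilon^{-1}\log(1/\epsilon))$. This proves part (a).

\subsection{I.i.d.\ sources}

We describe a stage that halves the Bures error, following the local testing method of Ref.~\cite{birge}. Suppose that the unknown state is within distance $\eta$ of a known state $\sigma$. By a volume bound on purifications, this ball is covered by at most $33^{2d^2}$ closed Bures balls of radius $\eta/16$ with centers inside it. Call two of these cells \emph{far} if their centers are at least $\eta/4$ apart.

Let $\rho,\rho'$ lie in far cells, so that $\eta/8\le D(\rho,\rho')\le3\eta$. Let $p,p'$ be their diagonals in a Fuchs--Caves basis. Let $A\in\mathcal A_d$ be diagonal in this basis, with entries $(p_k-p'_k)/(p_k+p'_k)$, where $0/0=0$. Then
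\begin{align}
\tr[A(\rho-\rho')]=\tr[A^2(\rho+\rho')]=\sum_k\frac{(p_k-p'_k)^2}{p_k+p'_k},
\end{align}
which lies between $D^2(\rho,\rho')$ and $2D^2(\rho,\rho')$. Equation~\eqref{eq:H2} gives $\tr(\sigma A^2)=\mathcal O(\eta^2)$. Lemma~\ref{lem:oneround} with $r=d$ then shows that
\begin{align}
H^2_\sigma(\rho,\rho')\ge h^2:=c\eta^2/d
\end{align}
for an absolute constant $c>0$.

The cells are convex. By Eq.~\eqref{eq:H3} and the minimax theorem, there is a score $u$ with $\E_{\mathsf M_\sigma(\rho)}e^{-u}+\E_{\mathsf M_\sigma(\rho')}e^{u}\le2-h^2/2$ throughout the two cells. After adding a constant to $u$, both terms are at most $e^{-h^2/4}$. The sign of $\sum u(Y)$ over $m$ uses of $\mathsf M_\sigma$ thus tests one cell against the other, with error at most $e^{-mh^2/4}$.

With $m=\mathcal O(d(d^2+j)/\eta^2)$, a fixed cell containing the unknown state beats all cells far from it, except with probability $e^{-2j}$. Output the center of any cell that beats all cells far from it, or keep $\sigma$ if there is none. On success, the new error is at most $\eta/4+\eta/16\le\eta/2$. In every case, the estimate moves by at most $\eta$.

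Run these stages with $\eta=2^j\eta_0$, for $j$ decreasing to $1$ from the least value with $\eta\ge\sqrt2$. They use $\mathcal O(d^3/\eta_0^2)$ samples in total. If stage $j$ is the first to fail, the final error is at most $3\cdot2^j\eta_0$. Hence
\begin{align}
\E D^2\le\eta_0^2\Big(1+9\sum_{j\ge1}4^je^{-2j}\Big)=\mathcal O(\eta_0^2).
\end{align}
Choosing $\eta_0^2$ to be a small multiple of $\epsilon$ proves part (b).

\subsection{Fixed trajectories}

Let $\psi$ be a Haar-random pure qubit state. Compare the constant trajectory $\psi$ with
\begin{align}
\rho_t=(1-\lambda_t)\psi+\lambda_t\frac\id2,\qquad\lambda_t=\frac\mu t,\quad0<\mu\le\frac12.
\end{align}
Let $\mathbb P_0$ and $\mathbb P_1$ be the corresponding joint laws of $\psi$ and the record.

Under $\mathbb P_0$, the posterior density of $\psi$ before round $t$ is at most $t$ with respect to Haar measure. Indeed, the likelihood is $\tr(E\psi^{\otimes(t-1)})$ for some $E\succeq0$. It is at most $\tr(E\,\Pi_{\rm sym})$, and its Haar average is $\tr(E\,\Pi_{\rm sym})/t$, where $\Pi_{\rm sym}$ projects onto the symmetric subspace.

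Refining a POVM can only increase the relative entropy of its outcomes. We may therefore bound round $t$ using elements $w_k\ketbra{v_k}$, with unit vectors $v_k$ and $\sum_kw_k=2$. With $p_k=\bra{v_k}\psi\ket{v_k}$, the relative entropy of this round is at most
\begin{align}
\sum_kw_k\frac{\lambda_t^2(p_k-1/2)^2}{(1-\lambda_t)p_k+\lambda_t/2}\le\sum_k\frac{w_k}2\,\frac{\lambda_t^2}{p_k+\lambda_t}.
\end{align}
Under Haar measure, $p_k$ is uniform on $[0,1]$. Its posterior density is thus at most $t$, and the posterior mean of $1/(p_k+\lambda_t)$ is at most
\begin{align}
t\int_0^{1/t}\frac{dp}{p+\lambda_t}=t\log(1+1/\mu).
\end{align}
Writing $h_N=\sum_{t\le N}1/t$, the chain rule gives
\begin{align}
\KL(\mathbb P_0\|\mathbb P_1)\le\mu^2h_N\log(1+1/\mu).
\end{align}
For $\mu=c/\sqrt{h_N\log h_N}$ with a small absolute constant $c$, this is at most $1/2$. The total variation distance is then at most $1/2$.

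The two averages have infidelity $\gamma=\mu h_N/(2N)$. No estimate has infidelity below $\gamma/4$ with both. Under one of the two laws, the error is therefore at least $\gamma/4$ with probability at least $1/4$. Some value of $\psi$ then gives a fixed trajectory with expected infidelity at least $\gamma/16$. This proves part (c). \qed

\section{Proof of Theorem~\ref{thm:transfer}}\label{app:transfer}

Let $\mathbb P_\rho$ be the law of the record of the i.i.d.\ protocol on $\rho$. Let $\mathsf M_\sigma$ perform the POVM that this protocol uses in a uniformly random round of a run drawn from $\mathbb P_\sigma$. The choice of POVM is part of the outcome. By the chain rule,
\begin{align}
\KL(\mathbb P_\sigma\|\mathbb P_\rho)=n\,\KL\big(\mathsf M_\sigma(\sigma)\|\mathsf M_\sigma(\rho)\big).
\end{align}

Suppose that $\Delta=\|\rho-\sigma\|_*>4\epsilon$. For $2\epsilon/\Delta<\lambda\le1/2$, the state $\rho_\lambda=(1-\lambda)\sigma+\lambda\rho$ lies in $\mathcal K$ and is more than $2\epsilon$ from $\sigma$. The event that the output is within $\epsilon$ of $\sigma$ has probability at least $2/3$ under $\mathbb P_\sigma$ and at most $1/3$ under $\mathbb P_{\rho_\lambda}$. Hence $\KL(\mathbb P_\sigma\|\mathbb P_{\rho_\lambda})\ge\frac13\log2$.

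Put $p=\mathsf M_\sigma(\sigma)$ and $p'=\mathsf M_\sigma(\rho)$. By convexity,
\begin{align}
\KL\big(p\,\|\,(1-\lambda)p+\lambda p'\big)&\le2\lambda\,\KL\Big(p\,\Big\|\,\frac{p+p'}2\Big)\nonumber\\
&\le\lambda\sum\frac{(p-p')^2}{p+p'}\nonumber\\
&\le2\lambda H^2(p,p').
\end{align}
Letting $\lambda$ decrease to $2\epsilon/\Delta$ gives $\Delta\le18n\epsilon H_\sigma^2(\rho,\sigma)$. For all $\rho,\sigma\in\mathcal K$, we therefore have
\begin{align}
\|\rho-\sigma\|_*\le4\epsilon+18n\epsilon\,H_\sigma^2(\rho,\sigma).
\end{align}

Let $O_1,\dots,O_M$ be observables with $|\tr(O_iX)|\le\|X\|_*$ for all Hermitian $X$. The functions
\begin{align}
\ell_i(\rho,\sigma)=\frac{\tr[O_i(\rho-\sigma)]-4\epsilon}{18n\epsilon}
\end{align}
satisfy Eq.~\eqref{eq:domination}. If $N\ge36n\log(2M/\delta)$, Proposition~\ref{prop:forecast} gives, with probability at least $1-\delta$,
\begin{align}
\max_i\tr[O_i(\bar\rho_N-\bar\sigma_N)]\le5\epsilon.\label{eq:five}
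\end{align}
Taking the observables $\pm O$ with $O\in\mathcal S$ proves the last claim of the theorem.

For a general seminorm, let $\mathcal N\subseteq\mathcal K$ be a maximal set with pairwise distances greater than $2\epsilon$. The events that the i.i.d.\ output is within $\epsilon$ of $\omega$, for $\omega\in\mathcal N$, are disjoint. Since $\omega\preceq\id$, we have $\mathbb P_\omega\le d^n\,\mathbb P_{\id/d}$ pointwise. Summing over these events gives $\frac23|\mathcal N|\le d^n$.

For each ordered pair $\omega,\omega'\in\mathcal N$, the Hahn--Banach theorem gives an observable $O$ as above with $\tr[O(\omega-\omega')]=\|\omega-\omega'\|_*$. Use this list. It has $2M\le5d^{2n}$, so Eq.~\eqref{eq:transfer} implies Eq.~\eqref{eq:five}. Both $\bar\rho_N$ and $\bar\sigma_N$ lie in $\mathcal K$, and so they are within $2\epsilon$ of some $\omega,\omega'\in\mathcal N$. For the corresponding $O$,
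\begin{align}
\|\bar\rho_N-\bar\sigma_N\|_*&\le\tr[O(\omega-\omega')]+4\epsilon\nonumber\\
&\le\tr[O(\bar\rho_N-\bar\sigma_N)]+8\epsilon\le13\epsilon.
\end{align}
\qed

\section{Proof of Theorem~\ref{thm:separation}}\label{app:separation}

The construction uses quantum fingerprints~\cite{buhrman}, a random labeling in the spirit of tree codes~\cite{schulman}, and the difficulty of detecting an unknown Pauli observable with single-copy measurements~\cite{cchl}. The factor $\log d$ has a classical counterpart in the gap between i.i.d.\ and martingale uniform convergence~\cite{rakhlin}.

\subsection{The observables}

Set
\begin{gather}
\eta=\frac\epsilon8,\quad\kappa=\frac\eta8,\quad L=qs,\quad\Delta=9q\log_2q,\nonumber\\
n_1=\lceil5\Delta/\kappa^2\rceil,\qquad R=\lceil4n_1/\eta\rceil.
\end{gather}
If $C_\epsilon$ is large enough, then $LR\le2^{s/2}$.

Let $\mathcal P$ be the set of $q^2-1$ nonidentity Pauli operators on $\mathbb C^q$. For every $\tau\succeq0$, expansion in the Pauli basis gives
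\begin{align}
\frac1{|\mathcal P|}\sum_{W\in\mathcal P}[\tr(\tau W)]^2\le\frac{(\tr\tau)^2}{q+1}.\label{eq:pauli}
\end{align}
A \emph{path} is a sequence $k=(k_1,\dots,k_L)\in\mathcal P^L$. Its \emph{node} at level $j\in[L]$ is the prefix $k_{<j}$.

To each node $v$, assign a function $h_v:[R]\to[2^s]$. We require that, for any two paths $k,k'$, fewer than $\Delta$ pairs $(j,x)$ satisfy
\begin{align}
k_{<j}\ne k'_{<j}\quad\text{and}\quad h_{k_{<j}}(x)=h_{k'_{<j}}(x).\label{eq:code}
\end{align}
Such an assignment exists, since independent random functions fail with probability at most
\begin{align}
q^{4L}(LR\,2^{-s})^\Delta\le q^{4L}\,2^{-s\Delta/2}<1.
\end{align}

The system is $\mathbb C^L\otimes(\mathbb C^R\otimes\mathbb C^{2^s})\otimes\mathbb C^q$, so $2^s\le d\le4^s$. For a node $v$ at level $j$, define
\begin{align}
\ket{\psi_v}=\frac1{\sqrt R}\sum_{x\in[R]}\ket{j,x,h_v(x)},\qquad\Pi_v=\ketbra{\psi_v}.
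\end{align}
Vectors at different levels are orthogonal. Distinct nodes at the same level have overlap at most $\Delta/R\le\eta/2$.

Divide the levels into $q$ consecutive \emph{blocks} of $s$ levels. The family $\mathcal S$ consists of the observables
\begin{align}
O_{k,b}=\sum_{j=1}^Lb_j\,\Pi_{k_{<j}}\otimes k_j,
\end{align}
where $k$ is a path and $b\in\{\pm1\}^L$ is constant on each block. Each of them has norm one.

\subsection{The i.i.d.\ protocol}

Let $\rho$ be any state. Give each node $v$ the weight $\tr[\rho(\Pi_v\otimes\id)]$. A \emph{tree} is the set of nodes of some collection of paths. The nodes of a path that lie outside a tree form a suffix of that path.

\emph{A small tree captures the weight.} For the analysis, start from the empty tree. As long as some path has weight greater than $\eta$ outside the tree, add that path. After $a$ additions, the tree has weight greater than $a\eta$ and at most $a$ nodes per level. Bounding the Gram matrix of each level by its row sums gives $\|\sum_v\Pi_v\|\le1+a\eta/2$. Hence $a\le2/\eta$. We obtain a tree $T^*$ of at most $2/\eta$ paths, outside which every path has weight at most $\eta$.

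\emph{Finding such a tree.} Measure $n_1$ copies in the computational basis, ignoring the last register. Let $\mathcal Z$ be the set of distinct triples $(j,x,y)$ observed. A triple \emph{lies on} a node $v$ if $v$ has level $j$ and $y=h_v(x)$. Start with a tree $T$ consisting of one arbitrary path. As long as some path has at least $\kappa n_1$ triples of $\mathcal Z$ on its nodes outside $T$, add that path.

By Eq.~\eqref{eq:code}, the sets of triples responsible for two different additions share fewer than $\Delta$ elements. If there were $a=\lceil2/\kappa\rceil\le3/\kappa$ additions, we would have
\begin{align}
|\mathcal Z|\ge a\kappa n_1-\frac{a^2\Delta}2\ge2n_1-\frac{9\Delta}{2\kappa^2}>n_1,
\end{align}
which is impossible. Thus $T$ consists of at most $1+2/\kappa$ paths.

For each path of $T^*$, let $S$ be its shortest suffix of weight at least $\eta$. At any point of the sampling, split each $\psi_v$ with $v\in S$ into its components on unseen and seen triples. The second component has squared norm at most $n_1/R\le\eta/4$. Since $S$ has at most one node per level,
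\begin{align}
\sum_{v\in S}\Pi_v\preceq2G+\frac\eta2\id,
\end{align}
where $G$ projects onto the unseen triples lying on $S$. Each sample is therefore a new triple on $S$ with conditional probability at least $\eta/4=2\kappa$. By a Chernoff bound, all these suffixes receive at least $\kappa n_1$ distinct triples, except with probability $(2/\eta)e^{-\kappa n_1/4}\le1/9$.

On this event, the stopping rule forces each $S$ to meet $T$, so the first node of $S$ lies in $T$. By minimality of $S$, each path of $T^*$ has weight less than $\eta$ outside $T$. The nodes that an arbitrary path shares with $T^*$ all lie on a single path of $T^*$. Hence \emph{every} path has weight at most $2\eta$ outside $T$.

\emph{Measuring along the tree.} Let $(J,\xi)$ be a random pair in $[L]\times\{0,\pm1\}$. Order the pairs first by $\xi$ and then by $J$. For an interval $I$, the mean $\E[\xi\,\mathbf 1_{J\in I}]$ is a signed sum of four values of the distribution function. By the DKW inequality, $m$ samples estimate these means to accuracy $\eta$ for all intervals at once, except with probability $2e^{-m\eta^2/8}$.

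For each path $k'$ of $T$, we perform two experiments on fresh copies. Both measure the level $J$ and then test $\Pi_{k'_{<J}}$, recording $\xi=0$ if the test fails.

In the first experiment, a successful test is followed by a measurement of $k'_J$. By a union bound over the $2^q$ sign patterns, $\mathcal O_\epsilon(q)$ copies estimate
\begin{align}
\sum_{j\in I}b_j\tr[\rho(\Pi_{k'_{<j}}\otimes k'_j)]
\end{align}
to accuracy $\eta$ for all $I$ and $b$.

For the second experiment, partition $\mathcal P$ into $q+1$ commuting classes~\cite{mub}. For each class, use $\mathcal O_\epsilon(\log q)$ copies, and follow a successful test by a measurement in the joint eigenbasis. By a union bound over $\mathcal P$, this estimates $\tr[\rho(\Pi_{k'_{<j}}\otimes W)]$ to accuracy $\eta$ for all $j$ and all $W\in\mathcal P$.

We choose the constants so that each experiment fails for some path with probability at most $1/9$. The whole protocol uses $\mathcal O_\epsilon(q\log q)$ copies.

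\emph{The estimate.} Given $O_{k,b}$, let $j^*$ be the last level with $k_{<j^*}\in T$. Let $k'$ be a path of $T$ through this node. The terms of $O_{k,b}$ with $j<j^*$ agree with those of $O_{k',b}$, so the first experiment estimates their sum. The second experiment estimates the term $j^*$. The remaining terms have total expectation at most $2\eta$ in absolute value, and we omit them. With probability at least $2/3$, every $\tr(\rho O_{k,b})$ is thus known to accuracy $4\eta$. Any state that agrees with all the estimates to within $4\eta$ has error at most $8\eta=\epsilon$. This proves part (a).

\subsection{The lower bounds}

Draw $k$ and $b$ uniformly. Round $t$ belongs to \emph{phase} $j=\lceil tL/N\rceil$, and in this round the source prepares
\begin{align}
\rho_t=\Pi_{k_{<j}}\otimes\frac{\id+b_jk_j/2}{q}.
\end{align}
A phase has at most $\lceil N/L\rceil$ rounds, and a block of phases has at most $\lceil N/q\rceil$ rounds. Also, $\tr(O_{k,b}\bar\rho_N)=1/2$.

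Fix a protocol, and let $\mathbb P$ be the joint law of $k$, $b$ and the record. Let $\Gamma$ be a set of rounds that contains, with each of its rounds, all earlier rounds of the same phase. Let $\mathbb P_\Gamma$ be the law obtained when the last register is replaced by $\id/q$ in the rounds of $\Gamma$.

Consider a round of $\Gamma$ in phase $j$. Under $\mathbb P_\Gamma$, the operator $k_j$ is uniform given $k_{<j}$, $b$, the earlier record and the current setting. Given these data, the measurement acts on the last register as some POVM $\{E_y\}$. Its outcome probabilities under $\mathbb P_\Gamma$ and $\mathbb P$ are
\begin{align}
p(y)=\frac{\tr E_y}q\quad\text{and}\quad p(y)\Big(1+\frac{b_jx_y}2\Big),
\end{align}
where $x_y=\tr(E_yk_j)/\tr E_y\in[-1,1]$. Their relative entropy is at most $\frac12\sum_yp(y)x_y^2$. By Eq.~\eqref{eq:pauli}, its average over $k_j$ is at most $1/(2q)$. Rounds outside $\Gamma$ contribute nothing to the chain rule. Pinsker's inequality gives
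\begin{align}
\mathrm{TV}(\mathbb P_\Gamma,\mathbb P)\le\frac12\sqrt{|\Gamma|/q}.\label{eq:blank}
\end{align}

\emph{Fixed trajectories.} Suppose that $N\le q^2/200$. Each block $\beta$ then has $N_\beta\le q/100$ rounds. Put $O_\beta=\sum_{j\in\beta}\Pi_{k_{<j}}\otimes k_j$, and let $b_\beta$ be the sign of the block. Then $\tr(O_\beta\bar\rho_N)=b_\beta N_\beta/(2N)$. Call $\beta$ \emph{missed} if the output $\hat\rho$ satisfies $b_\beta\tr(O_\beta\hat\rho)\le0$.

Let $\Gamma$ consist of the rounds of $\beta$. Under $\mathbb P_\Gamma$, the sign $b_\beta$ is independent of $k$ and the record. By Eq.~\eqref{eq:blank}, $\beta$ is missed under $\mathbb P$ with probability at least $1/2-1/20$. The fraction $\Xi$ of rounds lying in missed blocks therefore has mean at least $9/20$.

Maximizing over the signs in $\mathcal S$ gives
\begin{align}
\|\hat\rho-\bar\rho_N\|_{\mathcal S}\ge\sum_\beta|\tr[O_\beta(\hat\rho-\bar\rho_N)]|\ge\frac\Xi2.
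\end{align}
If the protocol had accuracy $1/20$ with probability $2/3$ on every fixed trajectory, we would have $\E\,\Xi\le1/10+1/3<9/20$. This contradiction proves part (b).

\emph{Adaptive sources.} Suppose that $N\le q^2s/100=qL/100$. Let $\pi_t$ be the predictions of Lemma~\ref{lem:predictive}. For a round $t$ of phase $j$, the state $\pi_t$ is supported on level $j$, so
\begin{align}
|\tr(O_{k,b}\pi_t)|=|\tr[\pi_t(\Pi_{k_{<j}}\otimes k_j)]|\le1.
\end{align}
Let $\Gamma$ consist of the earlier rounds of this phase, so that $|\Gamma|\le N/L\le q/100$. The laws $\mathbb P_\Gamma$ and $\mathbb P$ have the same support, and we regard $\pi_t$ as a fixed function of $Z_{t-1}$. Under $\mathbb P_\Gamma$, the operator $k_j$ is uniform given $k_{<j}$ and $Z_{t-1}$. Equation~\eqref{eq:pauli} bounds the mean of the displayed quantity under $\mathbb P_\Gamma$ by $q^{-1/2}\le1/16$. Using Eq.~\eqref{eq:blank} and averaging over $t$, we find that under $\mathbb P$,
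\begin{align}
\E|\tr(O_{k,b}\bar\pi_N)|\le\frac1{16}+\frac1{20}<\frac2{15}.\label{eq:small}
\end{align}

Suppose that the protocol had accuracy $1/20$ with probability $2/3$ on every adaptive source. By Lemma~\ref{lem:predictive}, its output would be within $1/20$ of both $\bar\rho_N$ and $\bar\pi_N$ with probability at least $1/3$. On this event, $\tr(O_{k,b}\bar\pi_N)\ge1/2-1/10=2/5$. This contradicts Eq.~\eqref{eq:small} and proves part (c). \qed

\end{document}
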